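# Preconditioning of convex Lipschitz stochastic programs: exact recovery of an ε-optimal solution with optimal sample size

Claude

*Autonomous unpublished manuscript*

**Abstract.** A well conditioned stochastic program is solved exactly by a small Monte Carlo sample, but condition numbers can be arbitrarily large. We show that exact recovery can be enforced at a prescribed loss $\varepsilon$ in the objective. We consider convex Lipschitz problems in $m$ variables, with a feasible set of Euclidean radius $R$ and with noise whose Lipschitz modulus has second moment at most $\sigma^2$. A random seed, drawn before sampling, selects an $\varepsilon$-optimal solution of the true problem. An i.i.d. sample of size $O(m\sigma^2R^2/(\varepsilon\alpha)^2)$ reproduces that solution exactly, with probability at least $1-\alpha$ over the seed and the sample. For small $\alpha$ and $\varepsilon/(\sigma R)$, this size is optimal in the worst case up to an absolute constant. The method solves logarithmically many regularized sample average problems and otherwise uses an expected polynomial number of real operations. Its main ingredient is a polynomial time randomized rounding of $\mathbb R^m$ with the optimal order of stability. To our knowledge, only exponential time roundings of this quality were known.

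**Key words.** stochastic programming – Monte Carlo simulation – condition number – randomized rounding – replicability

## 1. Introduction

We study stochastic programs of the form

$$\operatorname*{Min}_{x\in S}\big\{f(x):=\mathbb E_P[h(x,\boldsymbol\xi)]\big\},\tag{1.1}$$

where $S\subset\mathbb R^m$ and the distribution $P$ is accessed through an i.i.d. sample $\boldsymbol\xi^1,\dots,\boldsymbol\xi^N$. The sample average approximation (SAA) of this "true" problem replaces $f$ with

$$\widehat f_N(x):=\frac1N\sum_{i=1}^N h(x,\boldsymbol\xi^i).\tag{1.2}$$

Suppose for the moment that $h(\cdot,\xi)$ is convex piecewise linear, $S$ is polyhedral, $P$ has finite support and (1.1) has a unique solution $x_0$. Then the SAA solution *equals* $x_0$ except with exponentially small probability (Shapiro and Homem-de-Mello [14]). Shapiro, Homem-de-Mello and Kim [15] found that the sample size needed for this is roughly proportional to the condition number

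$$\kappa=\max_j\frac{\mathbb V\mathrm{ar}[h'_{\boldsymbol\xi}(x_0,d_j)]}{[f'(x_0,d_j)]^2},\tag{1.3}$$

which involves derivatives along finitely many feasible directions $d_j$. When $\kappa$ is small, independent replications keep returning the same decision. However, the denominator of (1.3) can be arbitrarily small. Already for the median of $r$ equally spaced points, with $r$ odd, one has $\kappa=r^2-1$ [15].

This raises the question of *preconditioning*. If we accept a loss $\varepsilon$ in the objective, can every problem be made to behave like a well conditioned one? If so, how many scenarios and how much computation are needed? We answer these questions under the following assumptions.

**(C1)** The set $S$ is nonempty, closed and convex, and lies within distance $R$ of a known point $z_0$.

**(C2)** The function $h(x,\xi)$ is convex in $x\in S$ and integrable in $\xi$, and $f$ is Lipschitz on $S$ with a known constant $L>0$.

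**(C3)** The function $h(\cdot,\xi)-f(\cdot)$ is Lipschitz on $S$ with a measurable modulus $M(\xi)$, and $\mathbb E[M(\boldsymbol\xi)^2]\le\sigma^2$.

These assumptions hold, with suitable constants, for all problems of [15] with a bounded feasible set. They also allow continuous distributions and multiple optimal solutions.

Our preconditioner is specified by a random seed $\omega$, whose distribution does not depend on $P$. Applied to the true problem, it gives an $\varepsilon$-optimal point $x^*(\omega)$. Applied to the SAA problem, it gives a point $\widehat x_N(\omega)$. We prove that

$$\operatorname{Prob}\big(\widehat x_N\ne x^*\big)\le 1440\,\frac{\sigma R}{\varepsilon}\sqrt{\frac mN}.\tag{1.4}$$

Thus the role of $\kappa$ is taken over by $m\sigma^2R^2/\varepsilon^2$. The variability of the problem remains, while its flatness no longer enters. We also prove that, for small tolerances, no sampling method improves the resulting worst-case sample size by more than a constant factor, whatever its running time. For a fixed confidence level, this size is of no larger order than the classical estimate for merely obtaining an $\varepsilon$-optimal SAA solution (Shapiro and Nemirovski [16]). If exactness is not required, the factor $m$ can be avoided (see, e.g., [12, 13]).

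Exact agreement of independent runs that share a seed was formalized by Impagliazzo, Lei, Pitassi and Sorrell [9], and is now called *replicability*. See also Bun et al. [4], and Ahn et al. [1] for approximate agreement in optimization. The standard tool is to round an estimate at random. If every coordinate may be moved by at most one, a randomly shifted grid separates points $x$ and $y$ with probability of order up to $\sqrt m\,\|x-y\|$. In our method this would lead to a sample size proportional to $m^2$.

Kindler, O'Donnell, Rao and Wigderson [10] constructed a rounding without the factor $\sqrt m$ (see Charikar et al. [5] for an earlier Euclidean version). It takes time exponential in $m$. Hopkins, Impagliazzo, Kane, Liu and Ye [8] showed that optimal replicable estimation of a mean is equivalent, statistically and computationally, to constructing partitions of this quality. They left open whether this can be done efficiently. Theorem 2 below gives a rounding with the stability of [10], up to a constant factor, in polynomial time. It is the main technical contribution of the paper.

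Throughout, $\|\cdot\|$ is the Euclidean norm, also for finitely supported functions on a lattice. We write $\Pi_S$ for the projection onto $S$, $v_0$ for the optimal value of (1.1), and $t_+:=\max\{t,0\}$. Logarithms are natural unless indicated. Unless conditioned, probabilities refer to both the seed and the sample, which are independent. An *operation* is an arithmetic operation or comparison of real numbers, an evaluation of an integer part or an elementary function, or the reading of a uniform random number. Finite precision is discussed at the end of section 3.

## 2. Preconditioning

By a *stable rounding* we mean a jointly measurable random mapping $\rho:\mathbb R^m\to\mathbb R^m$ with the following properties.

**(R1)** $\|\rho(x)-x\|_\infty\le1$ for every $x$ and every realization of $\rho$.

**(R2)** $\operatorname{Prob}(\rho(x)\ne\rho(y))\le30\,\|x-y\|$ for all $x,y$.

**(R3)** For every $x$, the expected number of operations needed to compute $\rho(x)$ is $O(m^5)$.

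Such a mapping is constructed in section 3. Given $\varepsilon>0$, set

$$T:=\max\Big\{1,\Big\lceil\log_2\frac{2LR}{\varepsilon}\Big\rceil\Big\},\qquad r_k:=\frac R{2^{k}},\qquad s_k:=\frac{r_k}{\sqrt m},\qquad \lambda_k:=\frac{3^{k-1}\varepsilon}{4R^2}.\tag{2.1}$$

The seed $\omega$ consists of independent stable roundings $\rho_1,\dots,\rho_T$.

**Definition 1.** *Starting from $z_0$, define for $k=1,\dots,T$*

$$y_k:=\arg\min_{x\in S}\Big\{f(x)+\frac{\lambda_k}2\|x-z_{k-1}\|^2\Big\},\qquad z_k:=s_k\,\rho_k(y_k/s_k).\tag{2.2}$$

*The point $x^*:=\Pi_S(z_T)$ is the* preconditioned solution *of the true problem. The* preconditioned SAA solution *$\widehat x_N$ is obtained in the same way, with the same seed and with $\widehat f_N$ in place of $f$.*

The point $x^*$ does not depend on the sample or on its size. A single sample serves all $T$ steps in the computation of $\widehat x_N$. The use of increasingly strong regularization is adapted from the localization technique of Feldman, Koren and Talwar [6].

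The sampled problems need not be solved exactly. At step $k$ we allow any solver that returns a point within distance $\sigma/(2\lambda_k\sqrt N)$ of the minimizer, provided that its output is a measurable function of the sample and the current center.

**Theorem 1.** *Let* (C1)–(C3) *hold and let $\varepsilon>0$. Then $x^*\in S$ and $f(x^*)\le v_0+\varepsilon$ for every seed, and* (1.4) *holds for every $N\ge1$. Computing $\widehat x_N$ requires solving $T$ strongly convex SAA problems, one projection onto $S$, and an expected number $O(Tm^5)$ of further operations.*

The proof uses a known stability argument [3, 13], which we give in the form needed here.

**Proposition 1.** *Let* (C1)–(C3) *hold, and fix $z\in\mathbb R^m$ and $\lambda>0$. Let $y$ and $\widehat y$ be the minimizers over $S$ of $f+\frac\lambda2\|\cdot-z\|^2$ and $\widehat f_N+\frac\lambda2\|\cdot-z\|^2$, respectively. Then*

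$$\mathbb E\|\widehat y-y\|^2\le\frac{2\sigma^2}{\lambda^2N}.$$

*Proof.* Put $e(x,\xi):=h(x,\xi)-f(x)$. Adding the quadratic growth inequalities of the two strongly convex problems gives

$$\lambda\|\widehat y-y\|^2\le\big[f(\widehat y)-\widehat f_N(\widehat y)\big]-\big[f(y)-\widehat f_N(y)\big].$$

The second bracket has mean zero, and $\widehat y$ is a symmetric function of the sample. Hence

$$\lambda\,\mathbb E\|\widehat y-y\|^2\le-\mathbb E\,e(\widehat y,\boldsymbol\xi^1).$$

Let $\widehat y'$ be the solution obtained when $\boldsymbol\xi^1$ is replaced with an independent copy $\boldsymbol\xi'$. The same addition for the two sampled problems gives

$$\lambda\|\widehat y'-\widehat y\|^2\le\frac1N\big[e(\widehat y',\boldsymbol\xi^1)-e(\widehat y,\boldsymbol\xi^1)+e(\widehat y,\boldsymbol\xi')-e(\widehat y',\boldsymbol\xi')\big].$$

Thus $\|\widehat y'-\widehat y\|\le[M(\boldsymbol\xi^1)+M(\boldsymbol\xi')]/(\lambda N)$. Since $\widehat y'$ is independent of $\boldsymbol\xi^1$, we have $\mathbb E\,e(\widehat y',\boldsymbol\xi^1)=0$. Therefore

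$$-\mathbb E\,e(\widehat y,\boldsymbol\xi^1)\le\mathbb E\big[M(\boldsymbol\xi^1)\,\|\widehat y'-\widehat y\|\big]\le\frac{2\sigma^2}{\lambda N}.\qquad\square$$

*Proof of Theorem 1.* Let $y_0$ be any optimal solution of (1.1). By (C1) and (R1), $\|z_k-y_k\|\le r_k$ for $k=0,\dots,T$. Since $y_{k-1}$ is feasible in (2.2),

$$f(y_k)\le f(y_{k-1})+\frac{\lambda_kr_{k-1}^2}2=f(y_{k-1})+\frac\varepsilon8\Big(\frac34\Big)^{k-1}.$$

Hence $f(y_T)\le v_0+\varepsilon/2$. The projection is nonexpansive, so $\|x^*-y_T\|\le r_T\le\varepsilon/(2L)$. This gives $f(x^*)\le v_0+\varepsilon$.

Let $\widetilde y_k$ be the output of the solver for the $k$-th sampled problem when it is given the *true* center $z_{k-1}$. This center is independent of the sample. Proposition 1 and the solver tolerance therefore give

$$\mathbb E\|\widetilde y_k-y_k\|\le\frac{(\sqrt2+\frac12)\sigma}{\lambda_k\sqrt N}\le\frac{2\sigma}{\lambda_k\sqrt N}.$$

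The pair $(y_k,\widetilde y_k)$ is independent of $\rho_k$. By (R2) and (2.1),

$$\operatorname{Prob}\big(\rho_k(\widetilde y_k/s_k)\ne\rho_k(y_k/s_k)\big)\le\frac{60\,\sigma}{\lambda_ks_k\sqrt N}=480\Big(\frac23\Big)^{k-1}\frac{\sigma R}\varepsilon\sqrt{\frac mN}.\tag{2.3}$$

If none of the events in (2.3) occurs, then by induction the sampled recursion has exactly the centers $z_1,\dots,z_T$, and hence $\widehat x_N=x^*$. Summing (2.3) over $k$ proves (1.4). The operation count follows from (R3), because the point rounded at step $k$ is independent of $\rho_k$. □

## 3. Stable rounding in polynomial time

**Theorem 2.** *For every $m\ge1$ there is a random mapping $\rho$ satisfying* (R1)–(R3).

We first describe the idea. Following [10], we attach to $x$ a product distribution with squared cosine factors centered at its coordinates. Squared Hellinger distance is subadditive over products, so the distributions attached to $x$ and $y$ are within distance $O(\|x-y\|)$. Rejection sampling with common random numbers (see, e.g., Holenstein [7]) then usually selects the same point for both. The difficulty is that its acceptance probability is exponentially small.

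We replace the product distribution with a sparse unbiased estimate. It is built along a binary tree by alternately multiplying and thinning two lists. This pattern is familiar from Wagner's algorithm [17] and from divide-and-conquer particle methods [11]. Ordinary thinning, which keeps or drops each entry, can increase small Hellinger distances by an unbounded factor. We use instead a thinning rule that multiplies the expected squared distance by only $1+O(1/\log m)$. That loss can be afforded at every level of the tree.

By appending zero coordinates, and deleting them from the output, we may work in dimension $n=2^D$, where $D\ge1$ and $m\le n\le2m$. Set

$$B:=3\sqrt n,\qquad K:=B^4=81n^2,\qquad\gamma:=\big[2(\log B-1+1/B)\big]^{-1/2},$$

and define the ramp function

$$\varphi(t):=\gamma\min\{(t-1)_+,\,B-1\}.\tag{3.1}$$

Since $B>4$, we have $\gamma\le1$, and so $0\le\varphi\le B$.

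**Proposition 2.** *Let $U$ be uniform on $(0,1]$ and let $q,q'\in[0,1]$. Then*

$$\operatorname{Prob}\big(\varphi(q/\sqrt U)>0\big)=\mathbb E\big[\varphi(q/\sqrt U)^2\big]=q^2,\tag{3.2}$$

$$\mathbb E\big[\varphi(q/\sqrt U)-\varphi(q'/\sqrt U)\big]^2\le\Big(1+\frac2{\log n}\Big)(q-q')^2.\tag{3.3}$$

*Proof.* The variable $\varphi(q/\sqrt U)$ is positive exactly when $U<q^2$. By rescaling, its second moment is $q^2\gamma^2$ times

$$\frac{(B-1)^2}{B^2}+\int_{B^{-2}}^1(u^{-1/2}-1)^2\,du=2\log B-2+\frac2B=\gamma^{-2}.$$

This proves (3.2).

The function $t\mapsto\varphi(t/\sqrt U)$ is absolutely continuous. For each $t\in(0,1]$, its derivative has second moment

$$\gamma^2\int_{t^2/B^2}^{t^2}\frac{du}u=2\gamma^2\log B\le1+\frac1{\log B-1}\le1+\frac2{\log n}.$$

Integrating the derivative from $q$ to $q'$ and applying the Cauchy–Schwarz inequality gives (3.3). □

*The construction.* Split $\{1,\dots,n\}$ into two halves, split each half again, and continue down to singletons. We call the resulting sets *blocks*. For every block $I$ with $|I|\ge2$, draw a scalar $u_I^0$ and a vector $u_I\in\mathbb R^I$, all entries being independent and uniform on $(0,1]$. Define

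$$U_I(z):=u_I^0+u_I^Tz\pmod 1,\qquad z\in\mathbb Z^I,\tag{3.4}$$

with values in $(0,1]$. These variables are uniform and pairwise independent. Indeed, $U_I(z)$ is uniform conditionally on $u_I$, while for $z\ne\bar z$ the difference $u_I^T(z-\bar z)$ is uniform modulo one. Let $V$ be one more independent function of the form (3.4), defined on $\mathbb Z^n$.

For $x\in\mathbb R^n$ we define finitely supported functions $w_I^x:\mathbb Z^I\to[0,B]$. For a singleton, put

$$w^x_{\{i\}}(j):=\begin{cases}\cos\big(\frac\pi2(j/K-x_i)\big),&\text{if }|j/K-x_i|<1,\\0,&\text{otherwise.}\end{cases}\tag{3.5}$$

For a block $I$ with halves $I'$ and $I''$, and for $z=(z',z'')$, put

$$q_I^x(z):=\frac{w^x_{I'}(z')\,w^x_{I''}(z'')}{\sqrt K},\qquad w_I^x(z):=\varphi\bigg(\frac{q^x_I(z)}{\sqrt{U_I(z)}}\bigg).\tag{3.6}$$

Note that $q_I^x\le B^2/\sqrt K=1$, so Proposition 2 applies. Write $w^x$ for the function of the full block, and let

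$$A^x:=\{z\in\mathbb Z^n:\ V(z)<w^x(z)^2/K\}.\tag{3.7}$$

We call (3.4)–(3.7) a *trial*. Perform independent trials until $A^x$ is nonempty. Then set $\rho(x):=z/K$, where $z$ is the lexicographically first element of $A^x$. If no trial succeeds, set $\rho(x):=x$. The random numbers of each trial are the same for all $x$.

**Proposition 3.** *In a single trial, for all $x,y\in\mathbb R^n$ and all blocks $I$,*

$$\mathbb E\|w_I^x\|^2=K,\qquad\mathbb E\,|\operatorname{supp}w^x_I|\le2K.\tag{3.8}$$

*For the full block,*

$$\mathbb E\|w^x\|^4\le e^{1/9}K^2,\tag{3.9}$$

$$\mathbb E\|w^x-w^y\|^2\le18\,(\pi/2)^2K\,\|x-y\|^2.\tag{3.10}$$

*Proof.* Consider first a singleton $\{i\}$. The interval $[x_i-1,x_i+1)$ contains $2K$ points $j/K$. Pairing $j$ with $j+K$ and using $\cos^2+\sin^2=1$ gives $\|w^x_{\{i\}}\|^2=K$. The same pairing shows that the continuous, piecewise smooth curve $x_i\mapsto w^x_{\{i\}}$ has squared speed $(\pi/2)^2K$. Thus

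$$\|w^x_{\{i\}}-w^y_{\{i\}}\|^2\le(\pi/2)^2K\,(x_i-y_i)^2.\tag{3.11}$$

Now let $I$ have halves $I'$ and $I''$. The random numbers used within $I'$, those used within $I''$, and the function $U_I$ are independent. Let $\mathcal F$ be the $\sigma$-algebra generated by the first two groups, and put $W_I:=\|w_I^x\|^2/K$. By (3.2),

$$\mathbb E[W_I\mid\mathcal F]=\frac1K\sum_zq^x_I(z)^2=W_{I'}W_{I''}.$$

Hence $\mathbb EW_I=1$ by induction. Again by (3.2), the expected size of the support is $\mathbb E\sum_zq^x_I(z)^2=K$. This proves (3.8).

By pairwise independence and the bound $\varphi\le B$,

$$\mathbb V\mathrm{ar}[W_I\mid\mathcal F]\le\frac1{K^2}\sum_z\mathbb E\big[w^x_I(z)^4\mid\mathcal F\big]\le\frac{B^2}K\,W_{I'}W_{I''}.$$

Here $B^2/K=1/(9n)$. Since $\mathbb EW_{I'}^2$ and $\mathbb EW_{I''}^2$ are at least one, it follows that

$$\mathbb EW_I^2\le\mathbb EW_{I'}^2\;\mathbb EW_{I''}^2+\frac1{9n}\le\Big(1+\frac1{9n}\Big)\mathbb EW_{I'}^2\;\mathbb EW_{I''}^2.$$

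There are $n-1$ blocks that are not singletons, which gives (3.9).

Finally, put $H_I:=\mathbb E\|w_I^x-w_I^y\|^2/(2K)$. By (3.8), $\mathbb E\langle w_I^x,w_I^y\rangle=K(1-H_I)$. The product form of $q_I$ and the independence of the halves yield

$$\mathbb E\|q_I^x-q_I^y\|^2=2K\big[1-(1-H_{I'})(1-H_{I''})\big]\le2K(H_{I'}+H_{I''}).$$

Applying (3.3) to each $z$, conditionally on $\mathcal F$, we obtain

$$H_I\le\Big(1+\frac2{\log n}\Big)(H_{I'}+H_{I''}).$$

Over the $D=\log_2n$ levels, these factors multiply to at most $e^{2/\log2}<18$. Together with (3.11), this proves (3.10). □

*Proof of Theorem 2.* If $w^x(z)>0$, then by (3.6) we have $w^x_{\{i\}}(z_i)>0$ for every $i$. Hence $\|z/K-x\|_\infty<1$, and (R1) holds.

The thresholds in (3.7) are at most $B^2/K\le1$. By Proposition 3 and the pairwise independence of the values of $V$,

$$\mathbb E|A^x|=1,\qquad\mathbb E|A^x|^2\le1+\frac{\mathbb E\|w^x\|^4}{K^2}\le1+e^{1/9}<2.12.$$

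By the Cauchy–Schwarz inequality, a trial succeeds with probability at least $1/2.12$. So the index $\tau$ of the first successful trial for $x$ satisfies $\mathbb E\tau\le2.12$.

In a single trial, (3.8) and (3.10) give

$$\begin{aligned}\operatorname{Prob}(A^x\ne A^y)&\le\frac1K\,\mathbb E\sum_z\big|w^x(z)^2-w^y(z)^2\big|\\&\le\frac1K\big(\mathbb E\|w^x-w^y\|^2\big)^{1/2}\big(\mathbb E\|w^x+w^y\|^2\big)^{1/2}\le\pi\sqrt{18}\,\|x-y\|.\end{aligned}$$

If $\tau<\infty$ and $\rho(x)\ne\rho(y)$, then $A^x\ne A^y$ in some trial $j\le\tau$. The event $\{\tau\ge j\}$ is independent of trial $j$. Summing over $j$, we get

$$\operatorname{Prob}\big(\rho(x)\ne\rho(y)\big)\le\mathbb E\tau\cdot\pi\sqrt{18}\,\|x-y\|\le30\,\|x-y\|.$$

This is (R2).

To compute $w_I^x$, list all pairs of points from the supports of $w^x_{I'}$ and $w^x_{I''}$. By (3.8) and independence, the expected number of pairs is at most $4K^2$. The inner product in (3.4) is a sum of one term for $z'$ and one for $z''$. These terms are computed once for each support point, in $O(n)$ operations. Each pair then costs $O(1)$ operations, and each surviving pair costs $O(n)$ to store. A trial therefore takes $O(n(K^2+nK))=O(m^5)$ operations in expectation. Summing over the trials as above proves (R3). □

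*Finite precision.* The construction does not depend on exact real arithmetic. Fix $x$ and $\delta\in(0,1/2)$. Each value $U_I(z)$ or $V(z)$ examined by the algorithm is uniform conditionally on the list that calls for it. By Markov's inequality and a union bound, there is an $\eta>0$, with $1/\eta$ polynomial in $m/\delta$, such that the following hold with probability at least $1-\delta$:

- the algorithm stops after examining at most $1/\eta$ such values;
- all examined values lie in $[\eta,1-\eta]$;
- every comparison made in (3.7) has a margin of at least $\eta$.

Round all weights downwards. Since (3.6) is nondecreasing in the weights, the computed lists are contained in the exact ones. On the above event, each of the $D$ levels magnifies errors by a factor polynomial in $m/\eta$. Hence a precision of $O(\log(2m)\log(m/\delta)+\log(2+\|x\|_\infty))$ bits determines the sets (3.7) exactly. So $\rho(x)$ is obtained with probability at least $1-\delta$ using a number of bit operations, and of seed bits, polynomial in $m$, $1/\delta$ and $\log(2+\|x\|_\infty)$.

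## 4. Estimation of sample sizes

By Theorem 1, $\operatorname{Prob}(\widehat x_N=x^*)\ge1-\alpha$ whenever

$$N\ge m\Big(\frac{1440\,\sigma R}{\varepsilon\alpha}\Big)^2.\tag{4.1}$$

Two users who share the seed, but draw independent samples of this size, then reach the same $\varepsilon$-optimal decision with probability at least $1-2\alpha$.

The factor $\alpha^{-2}$ comes from the possibility of an unfavorable seed. For the other seeds, exponential convergence is obtained by taking the most frequent solution among replications, a device used heuristically in [15].

**Corollary 1.** *Let* (C1)–(C3) *hold, let $\delta\in(0,1)$, and let $N_0\ge m\,(5760\,\sigma R/(\varepsilon\delta))^2$ be a positive integer. There is a set of seeds of probability at least $1-\delta$, depending on the problem, with the following property. For each seed in this set, the most frequent value of $\widehat x_{N_0}$ among $J$ independent samples equals $x^*$ with probability at least $1-e^{-J/8}$.*

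*Proof.* By (1.4), $\operatorname{Prob}(\widehat x_{N_0}\ne x^*)\le\delta/4$. By Markov's inequality, $\operatorname{Prob}(\widehat x_{N_0}\ne x^*\mid\omega)\le1/4$ outside a set of seeds of probability at most $\delta$. For the remaining seeds, Hoeffding's inequality shows that more than half of the replications return $x^*$, except with probability at most $e^{-J/8}$. □

In terms of the total sample size $JN_0$, the exponential constant is at least $1/(8N_0)$. This is the counterpart of the approximation $1/(2\kappa)$ obtained in [15].

We show next that (4.1) has the correct dependence on all its parameters. A *scheme* consists of a random seed $\omega$ whose distribution does not depend on $P$, a target $x^*(\omega,P)\in S$, and a measurable rule $\widehat x_N(\omega,\boldsymbol\xi^1,\dots,\boldsymbol\xi^N)\in S$. The rule may use $S$ and $h$, and its running time is unrestricted.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $m\ge1$, $0<\varepsilon\le\sigma R/200$ and $0<\alpha\le c$. Consider the problems with*

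$$S=\frac R{\sqrt m}[-1,1]^m,\qquad h(x,\xi)=-\frac\sigma{\sqrt m}\,\xi^Tx,\qquad\xi\in\{-1,1\}^m.$$

*Suppose that a scheme satisfies*

$$\operatorname{Prob}\big(\widehat x_N=x^*\ \text{ and }\ f(x^*)\le v_0+\varepsilon\big)\ge1-\alpha$$

*for every product distribution $P$ on $\{-1,1\}^m$. Then $N\ge c\,m\,\sigma^2R^2/(\varepsilon\alpha)^2$.*

These problems satisfy (C1)–(C3) with $L=\sigma$, and they are convex piecewise linear in the sense of [15]. The proof follows the isoperimetric approach used for mean estimation in [8].

Let $\Phi$ be the standard normal distribution function, and let $\mathcal I:=\Phi'\circ\Phi^{-1}$, with $\mathcal I(0)=\mathcal I(1)=0$. Let $\mathbf g$ be a standard normal vector in $\mathbb R^m$. Bobkov's inequality [2] states that every Lipschitz function $\chi:\mathbb R^m\to[0,1]$ satisfies

$$\mathcal I\big(\mathbb E\chi(\mathbf g)\big)\le\mathbb E\sqrt{\mathcal I(\chi(\mathbf g))^2+\|\nabla\chi(\mathbf g)\|^2}.\tag{4.2}$$

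The function $\mathcal I$ is concave and bounded by one, and $\mathcal I(t)/t\sim\sqrt{2\log(1/t)}$ as $t\downarrow0$. Hence there is an absolute constant $c_1>0$ such that

$$\mathcal I(t)\ge c_1\sqrt m\;t\qquad\text{for all }m\ge1\text{ and }0\le t\le0.8^m.\tag{4.3}$$

*Proof of Theorem 3.* By scaling we may take $\sigma=R=1$. Put $b:=100\varepsilon\le1/2$. For $g\in\mathbb R^m$, let $P_g$ be the product distribution with means $\theta_i=b(2\Phi(g_i)-1)$. Under the standard normal measure $\nu$, the $\theta_i$ are independent and uniform on $[-b,b]$.

We first show that a fixed decision is rarely $\varepsilon$-optimal. For $x\in S$, let $G_x$ be the set of those $g$ for which $x$ is $\varepsilon$-optimal under $P_g$. We have

$$f(x)-v_0=\frac1m\sum_{i=1}^mY_i,\qquad Y_i:=|\theta_i|-\sqrt m\,x_i\theta_i\ge0.$$

For at least one of the two signs of $\theta_i$ we have $Y_i\ge|\theta_i|$. Therefore $\mathbb E\,e^{-Y_i/(10\varepsilon)}\le\frac12+\frac{10\varepsilon}{2b}=0.55$, and Markov's inequality gives

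$$\nu(G_x)\le(0.55\,e^{0.1})^m\le(2/3)^m.\tag{4.4}$$

For a given seed, the rule has finitely many possible outputs $x$. Let $p_x(g)$ be the probability of the output $x$ under $P_g$. Let $E_\omega$ be the set of those $g$ for which no $x$ satisfies both $p_x(g)\ge3/4$ and $g\in G_x$. If $g\in E_\omega$, the scheme fails under $P_g$ with conditional probability at least $1/4$. Hence $\operatorname{Prob}(g\in E_\omega)\le4\alpha$ for each $g$. By Fubini's theorem we can fix a seed for which $E:=E_\omega$ has measure $\beta:=\nu(E)\le4\alpha$.

Define

$$\chi_x:=\min\{1,(4p_x-2)_+\},\qquad\mu_x:=\int\chi_x\,d\nu,\qquad\beta_x:=\nu\big(E\cap\{\chi_x>0\}\big).$$

The sets $\{\chi_x>0\}$ are disjoint. At a point $g\notin E$, one function $\chi_x$ equals one, the others vanish, and $g\in G_x$ for that $x$. Together with (4.4), this gives

$$\sum_x\mu_x\ge1-\beta,\qquad\sum_x\beta_x\le\beta,\qquad\mu_x\le(2/3)^m+\beta_x.$$

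If $\mu_x>0.8^m$, then $(2/3)^m\le\frac56\mu_x$, and so $\mu_x\le6\beta_x$. These outputs contribute at most $6\beta$ to $\sum_x\mu_x$. Applying (4.3) to the others, we get

$$\sum_x\mathcal I(\mu_x)\ge c_1\sqrt m\,(1-7\beta).\tag{4.5}$$

The derivative of $p_x$ with respect to $\theta$ in a unit direction is the covariance of an indicator with the score of the sample in that direction. The score has variance at most $N/(1-b^2)$, so $\|\nabla_\theta p_x\|\le\sqrt{N/3}$. Since $|d\theta_i/dg_i|\le b\sqrt{2/\pi}$, we obtain $\|\nabla\chi_x\|\le2b\sqrt N$ almost everywhere.

Moreover, $\mathcal I(\chi_x)$ and $\nabla\chi_x$ vanish almost everywhere on the set where $\chi_x\in\{0,1\}$. The complement of that set is contained in $E\cap\{\chi_x>0\}$. Thus (4.2) yields $\mathcal I(\mu_x)\le\beta_x(1+2b\sqrt N)$. Summing over $x$ and using (4.5),

$$c_1\sqrt m\,(1-7\beta)\le\beta\,(1+2b\sqrt N).$$

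If $\alpha\le\min\{1/56,\,c_1/16\}$, then $1-7\beta\ge1/2$ and $\beta\le c_1/4$. It follows that $c_1\sqrt m/4\le800\,\alpha\varepsilon\sqrt N$, which proves the theorem. □

## 5. Examples

Consider first a two-stage linear program with finitely many scenarios, a bounded polyhedral first-stage set $S$, and second-stage values that are finite on $S$. Assumptions (C1)–(C3) hold, and each sampled problem in Definition 1 is a convex quadratic program with $N$ scenario blocks. The estimate (4.1) involves neither $\kappa$ nor the number of scenarios.

For instance, the median problem of [15] has $h(x,\xi)=|x-\xi|$, with $\boldsymbol\xi$ uniform on $r$ equally spaced points of $[-1,1]$. On $S=[-1,1]$ we may take $R=L=1$ and $\sigma=2$. The preconditioned sample size is then bounded independently of $r$, although $\kappa=r^2-1$.

Our second example explains why we do not simply add a small random convex penalty, such as a perturbation of the cost vector. Keep $h(x,\xi)=|x-\xi|$ and $S=[-1,1]$, and let $\boldsymbol\xi$ be uniform on $[\theta-\frac14,\theta+\frac14]$, where $|\theta|\le\frac14$. Let $\psi$ be a random continuous convex function on $S$, drawn independently of $\theta$ and of the sample, with $\max\psi-\min\psi\le\varepsilon\le\frac14$.

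The subgradients of $\psi$ on $[-\frac12,\frac12]$ lie in $[-2\varepsilon,2\varepsilon]$. Hence the minimizer $x_\theta$ of $f+\psi$ satisfies $4(\theta-x_\theta)\in\partial\psi(x_\theta)$ and $|x_\theta-\theta|\le\frac18$. The jumps of $\psi'$ on $[-\frac12,\frac12]$ add up to at most $4\varepsilon$. So the values of $\theta$ for which $x_\theta$ is a kink of $\psi$ have total length at most $\varepsilon$. By averaging, there is a $\theta$ for which $x_\theta$ is a kink with probability at most $2\varepsilon$.

If $x_\theta$ is not a kink, then almost surely it can minimize $\widehat f_N+\psi$ only when $\widehat f_N'(x_\theta)=f'(x_\theta)$. This requires a binomial variable with success probability in $[\frac14,\frac34]$ to equal its mean. The probability of exact recovery is therefore at most $2\varepsilon+O(N^{-1/2})$, and it does not tend to one.

The last example is the estimation of a mean $\mu\in\mathbb R^m$, when the covariance matrix is bounded by the identity. The sample mean $\bar{\boldsymbol\xi}$ satisfies $\mathbb E\|\bar{\boldsymbol\xi}-\mu\|\le\sqrt{m/N}$. By Theorem 2, for any $s>0$,

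$$\operatorname{Prob}\big(s\rho(\bar{\boldsymbol\xi}/s)\ne s\rho(\mu/s)\big)\le\frac{30}s\sqrt{\frac mN},\qquad\|s\rho(\mu/s)-\mu\|_\infty\le s.$$

Thus $900\,m/(\varepsilon\alpha)^2$ observations reproduce, with probability at least $1-\alpha$, a point that depends only on $\mu$ and the seed and is within $\varepsilon$ of $\mu$ in every coordinate. For Euclidean accuracy $\varepsilon$, the size $900\,m^2/(\varepsilon\alpha)^2$ suffices. This is the order shown in [8] to be optimal, up to logarithmic factors, for replicable estimation. Here it is attained in polynomial time.

## 6. Conclusions

Under assumptions (C1)–(C3), exact recovery from a moderate sample is available for every problem, provided that the target is an $\varepsilon$-optimal point selected by a seed. For small tolerances, the worst-case sample size is of exact order $m\sigma^2R^2/(\varepsilon\alpha)^2$. It is attained by solving logarithmically many convex SAA problems, with polynomial additional work.

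These are complexity results. We have not tried to reduce the constants or the exponent in (R3), and they would have to be much smaller for routine numerical use. The results also concern Euclidean geometry and i.i.d. sampling. Preconditioning for other norms, and its combination with variance reduction, are not treated here.
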